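# How far can Chavent's uniqueness condition be relaxed? Exact constants, and a counterexample to the boundary test along shortest paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chavent's 1988 condition for nonlinear least squares compares the radius of curvature $\rho$ of paths in the image set, parametrised by arclength, with the solution $g$ of $-g''=1/\rho$ that vanishes at both ends. If any two parameters are joined by a path on which $\rho\ge r+g$, the residual has at most one local minimum with value below $r$. We characterise all continuous nondecreasing functions $\Phi\ge1$ for which $\rho\ge r\Phi(g/r)$ gives the same conclusion. In particular, $\rho\ge r+\lambda(g-br)_+$ is sufficient exactly when $\lambda\ge\lambda_*\approx0.229$ and $b\le\pi^2/8$. We then show that the proposed reduction to couples of boundary points fails for minimum-length paths, whatever the constants. For every $\varepsilon>0$ there is a smooth non-injective immersion of a disc in $\mathbb R^3$ such that every minimum-length path between boundary points has $\rho\ge1/\varepsilon$, $g\le\varepsilon$ and total curvature at most $\varepsilon$.

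## 1. Introduction

Consider

- a normed space $E$ and a pre-Hilbert space $F$,
- a closed set $C\subset E$ of parameters,
- a $C^2$ mapping $\phi:C\to F$ and a datum $z\in F$,

and the minimisation over $C$ of $J(x)=\|\phi(x)-z\|$. For $r>0$ we study the property

$$\text{for every } z,\ J \text{ has at most one local minimum with value smaller than } r. \tag{1.1}$$

By a *path* we mean a continuous $s:[0,L]\to C$, $L>0$, whose image $P=\phi\circ s$ is $C^2$ and parametrised by its arclength $\theta$. Lengths are thus measured in $F$. We write $\kappa=1/\rho=\|P''\|$ for the curvature and $\Theta=\int\kappa$ for the deflection, and define $g$ by

$$-g''=\kappa,\qquad g(0)=g(L)=0. \tag{1.2}$$

Chavent (1988) proved that (1.1) holds if any two distinct points of $C$ are joined by a path on which $\rho\ge r+g$. He left open whether this condition is the best possible. Keeping the arclength parametrisation throughout, we ask three questions.

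*How far can the inequality be weakened?* For a continuous nondecreasing $\Phi:[0,\infty)\to[1,\infty)$, consider the test

$$\rho(\theta)\ge r\,\Phi(g(\theta)/r)\qquad\text{for all }\theta\in[0,L]. \tag{1.3}$$

We call $\Phi$ *admissible* if (1.1) holds whenever any two distinct points of $C$ are joined by a path satisfying (1.3). Short circular arcs show that the restriction $\Phi\ge1$ loses nothing. Proposition 2 gives a necessary and sufficient condition for admissibility. Proposition 3 deduces that, for $\lambda,b\ge0$,

$$1+\lambda(u-b)_+\ \text{ is admissible}\iff \lambda\ge\lambda_*\approx0.229\ \text{ and }\ b\le\pi^2/8 .$$

The original condition is $(\lambda,b)=(1,0)$. Both constants can therefore be pushed to their limits at the same time.

*Is it enough to test couples of boundary points?* In §5.2 of Chavent (1988) the test is reduced to $\partial C\times\partial C$ for any choice of paths that is stable under restriction. His strategy 1 then selects the paths of minimum length in $\phi(C)$. Proposition 5, our main result, shows that this combination is invalid and that no choice of $\Phi$ repairs it. The counterexample has two parameters, a convex $C$ and an injective derivative.

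The reduction is legitimate when every selected path extends to a selected path between boundary points. This holds for segments in a bounded convex set, so Chavent's numerical application is not affected.

*Does a large weight on $g$ exclude all parasitic minima, including those above $r$?* It does not, even for exact data (§6).

We use Chavent's circular example as a benchmark.

**Example 1.** Let $C=[0,X]$ and $\phi(x)=(\cos x,\sin x)$. Property (1.1) holds for some $r>0$ exactly when $X<2\pi$. The original condition detects this for $X<2.83$, and ours for $X<5.91$ (rounded values).

We end this introduction with the closest earlier work. The later size × curvature theory (Chavent 1991a, 1991b, 2009) excludes all parasitic minima for data near $\phi(C)$. Its deflection criteria require $\Theta\le\pi/2$, or $\Theta<\pi$ with a restriction on length. Chuaqui and Gevirtz (2004) proved that a $C^3$ curve in $\mathbb R^n$, defined on an open interval, is simple if no nontrivial solution of

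$$u''+\tfrac14\kappa^2u=0 \tag{1.4}$$

has two zeros. Proposition 3 complements these criteria, and it applies to curves that neither covers (§6).

The projection on one tangent used in §2 is the classical device behind Schur's comparison theorem (see Sullivan 2008). It is well known in boundary rigidity that a slow region can be missed by all shortest paths between boundary points (see Croke 1991). Networks of fast channels are a familiar tool for approximating metrics (see Braides *et al* 2002). The new point in §5 is that a region can be hidden while the ambient curvature of all these paths satisfies an arbitrarily strong size × curvature condition.

## 2. How short can the chord of a tested path be?

Dividing $\phi$ by $r$, we take $r=1$ in §§2–4.

Let $\psi_0=2.79838\ldots$ be the root of $\cos\psi+\psi\sin\psi=0$ in $(\pi/2,\pi)$, and let $\mu=\sin\psi_0=0.33650\ldots$. Put

$$k(\psi)=\cos\psi\quad(0\le\psi\le\psi_0),\qquad k(\psi)=-\mu\psi\quad(\psi\ge\psi_0).$$

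The line $-\mu\psi$ is tangent to the cosine at $\psi_0$. It follows that

$$k(\psi)\le\cos(\min\{\psi,\pi\}),\qquad k(\psi)/\psi\ \text{ is nonincreasing}. \tag{2.1}$$

For $G>0$ and $0\le u\le G$ define

$$\psi_G(u)=\Big(2\int_u^G\frac{dv}{\Phi(v)}\Big)^{1/2},\qquad H(G)=\int_0^G\frac{k(\psi_G(u))}{\psi_G(u)}\,du .$$

If $R_G$ is defined by $R_G(\psi_G(u))=\Phi(u)$, then $R_G$ is positive and nonincreasing, and

$$H(G)=\int_0^{\psi_G(0)}k(\psi)R_G(\psi)\,d\psi. \tag{2.2}$$

Take a path satisfying (1.3), with chord $D=\|P(L)-P(0)\|$, and suppose that $G=\max g=g(\theta_*)$ is positive. By (1.2), $\psi(\theta)=|g'(\theta)|$ is the total curvature between $\theta_*$ and $\theta$. It therefore bounds the angle between $P'(\theta)$ and $P'(\theta_*)$. Projecting on $P'(\theta_*)$ gives

$$D\ge\int_0^Lk(\psi(\theta))\,d\theta. \tag{2.3}$$

Multiply $-g''\le1/\Phi(g)$ by $|g'|$ and integrate from $\theta_*$. This gives

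$$\psi(\theta)\le\psi_G(g(\theta)). \tag{2.4}$$

The set where $\psi=0$ contributes a nonnegative amount to (2.3). Its complement consists of two intervals. On each of them $u=g(\theta)$ is a variable ranging over $[0,G)$, with $|d\theta|=du/\psi$. Hence (2.1) and (2.4) give $D\ge2H(G)$.

Suppose in addition that $\psi_G(0)\le\pi/2$. Since $(1-\cos\psi)/\psi$ increases on $(0,\pi/2]$, the same change of variable gives

$$L-D\le\int_0^L(1-\cos\psi)\,d\theta\le2\int_0^{\psi_G(0)}(1-\cos\psi)R_G(\psi)\,d\psi .$$

We have $\int_0^t(1-\frac\pi2\cos\psi)\,d\psi\le0$ for $t\le\pi/2$, and $R_G$ is positive and nonincreasing. So the right-hand side is at most $(\frac\pi2-1)\,2H(G)\le(\frac\pi2-1)D$. This proves the following.

**Proposition 1.** *A path satisfying (1.3) with $r=1$ and $G=\max g>0$ has chord $D\ge2H(G)$. If $\psi_G(0)\le\pi/2$, it also has $L\le\pi D/2$.*

## 3. Which functions $\Phi$ give a sufficient condition?

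We show that the answer is

$$H(G)\ge1\quad\text{for every } G \text{ such that }\psi_G(0)>\pi/2. \tag{3.1}$$

### 3.1. Why is (3.1) sufficient?

Let $x\ne y$ be local minima with values below $1$, and join them by a path satisfying (1.3). Then $\kappa\le1$ and $D<2$. If the path is straight, $L<2$. Otherwise $H(G)<1$, so $\psi_G(0)\le\pi/2$ by (3.1), and proposition 1 gives $L<\pi$.

Suppose that $m=\max\|P-z\|\ge1$. The maximum is attained at an interior point $\theta_1$, where the unit vectors $e=(P(\theta_1)-z)/m$ and $T=P'(\theta_1)$ are orthogonal. Reversing the path if necessary, we have $t=L-\theta_1\le\pi/2$. For $0\le v\le t$ the angle between $P'(\theta_1+v)$ and $T$ is at most $v$. Integrating, we get

$$\langle P(L)-z,T\rangle\ge\sin t,\qquad\langle P(L)-z,e\rangle\ge m-1+\cos t\ge\cos t .$$

Thus $\|P(L)-z\|\ge1$, which is false.

So $m<1$, and $(\|P-z\|^2)''=2+2\langle P-z,P''\rangle>0$. A strictly convex function cannot have local minima at both ends of an interval, so $x$ and $y$ cannot exist.

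### 3.2. Why is (3.1) necessary?

Suppose that $\psi_G(0)>\pi/2$ and $H(G)<1$. Define an even function $g_0$ on an interval $[-l,l]$, decreasing from $g_0(0)=G$ to $g_0(l)=0$, by

$$|\theta|=\int_{g_0(\theta)}^G\frac{du}{\min\{\psi_G(u),\psi_0\}} .$$

The plane curve $P(\theta)=\int_0^\theta e^{-ig_0'}$ has curvature $\kappa_0=-g_0''$. This equals $1/\Phi(g_0)$ where $|g_0'|<\psi_0$, and $0$ elsewhere. The final tangent angle lies in $(\pi/2,\pi)$, and $\operatorname{Re}P(l)=H(G)<1$.

Replace $\kappa_0$ by a smooth even function $\kappa$, with $0\le\kappa\le\kappa_0$, so close to it in $L^1$ that the final angle stays in $(\pi/2,\pi)$ and $\operatorname{Re}P(l)$ stays below $1$. By the maximum principle, lowering the curvature or passing to a subarc lowers $g$. Every subarc of the new curve therefore satisfies (1.3). Take $C=[-l,l]$ and $\phi=P$, and note that $P(-\theta)=-\overline{P(\theta)}$.

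If $\operatorname{Re}P(l)\le0$, then $\operatorname{Re}P$ vanishes at some $\theta>0$. The datum $z=P(\theta)=P(-\theta)$ has two exact solutions.

If $0<\operatorname{Re}P(l)<1$, let $z$ be the midpoint of $P(-l)$ and $P(l)$. Then $J$ is even, $J(l)<1$ and $J'(l)<0$, so both ends of $C$ are local minima. In either case (1.1) fails.

**Proposition 2.** *A continuous nondecreasing function $\Phi:[0,\infty)\to[1,\infty)$ is admissible if and only if (3.1) holds. When (3.1) fails, a smooth plane arc gives a counterexample.*

## 4. What are the best constants?

Put $q(\psi)=k(\psi)+\mu\psi$, so that $0\le q(\psi)\le\frac12(\psi_0-\psi)_+^2$. For $\lambda>0$ let

$$I(\lambda)=\lambda\int_0^\infty k(\psi)e^{-\lambda\psi^2/2}d\psi=\lambda\int_0^{\psi_0}q(\psi)e^{-\lambda\psi^2/2}d\psi-\mu. \tag{4.1}$$

The substitution $t=\lambda\psi^2/2$ and the monotonicity in (2.1) show that $I$ is strictly increasing. For $j=0,1,2,3$, the elementary integrals $\mu^{-1}\int q(\psi)\psi^{2j}d\psi$ have the rounded values $4.9155$, $5.5000$, $14.037$, $48.96$. The bounds $1-t+\frac{t^2}2-\frac{t^3}6\le e^{-t}\le1-t+\frac{t^2}2$ then give $I(0.22)<-0.03\mu$ and $I(0.23)>0.003\mu$. So $I$ has a unique zero $\lambda_*$, with

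$$0.22<\lambda_*<0.23 .$$

Only these bounds are used in the proof. Numerically, $\lambda_*\approx0.2290$.

Let $\Phi(u)=1+\lambda(u-b)_+$ with $\lambda>0$. For $G>b$ put $A=\psi_G(b)$ and $B=\psi_G(0)$. Then $e^{\lambda A^2/2}=1+\lambda(G-b)$ and $B^2=A^2+2b$, and (2.2) becomes

$$H(G)=\int_0^Ak(\psi)e^{\lambda(A^2-\psi^2)/2}d\psi+\int_A^Bk(\psi)\,d\psi. \tag{4.2}$$

In terms of $q$, this reads

$$H(G)=\frac{e^{\lambda A^2/2}}{\lambda}I(\lambda)+\mu\Big(\frac1\lambda-b\Big)+\int_A^Bq\,d\psi-\int_A^\infty q\,e^{\lambda(A^2-\psi^2)/2}d\psi. \tag{4.3}$$

If $\lambda<\lambda_*$, then $H(G)\to-\infty$ as $G\to\infty$. If $b>\pi^2/8$, then $H(G)=\sin\sqrt{2G}<1$ for $G$ slightly above $\pi^2/8$. Condition (3.1) fails in both cases.

Increasing $\Phi$ preserves admissibility. This rules out $\lambda=0$, and leaves only the case $\lambda=\lambda_*$, $b=\pi^2/8$ to be checked. There $\psi_G(0)>\pi/2$ means $G>b$.

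(i) Suppose $A\ge\pi/2$. Then $B\ge\pi/\sqrt2$, and (4.3) gives

$$H(G)\ge\mu\Big(\frac1{\lambda_*}-\frac{\pi^2}8\Big)-\int_B^\infty q\,d\psi\ge1.047-\frac16\Big(\psi_0-\frac\pi{\sqrt2}\Big)^3>1.01 .$$

(ii) Suppose $A\le\pi/2$. Then $B<\psi_0$, and (4.2) gives

$$H(G)\ge\sin B+\frac{\lambda_*}2\int_0^A(A^2-\psi^2)\Big(1-\frac{\psi^2}2\Big)d\psi\ge\sin B+\frac{\lambda_*A^3}4 .$$

Since $B\ge(\pi A)^{1/2}$ and $\pi/2\ge(\pi A/2)^{1/2}$, we also have

$$1-\sin B\le\frac{A^4}{2(B+\pi/2)^2}\le\frac{A^3}{\pi(1+\sqrt2)^2}<0.055A^3<\frac{\lambda_*A^3}4 .$$

Thus $H(G)>1$ in both cases.

**Proposition 3.** *For $\lambda,b\ge0$, the function $1+\lambda(u-b)_+$ is admissible if and only if $\lambda\ge\lambda_*$ and $b\le\pi^2/8$. In particular, (1.1) holds if any two distinct points of $C$ are joined by a path on which*

$$\rho\ge r+\lambda_*\big(g-\pi^2r/8\big)_+ . \tag{4.4}$$

If $g\le\pi^2\rho/8$ on all these paths and $\inf\rho$ is positive and finite, then (4.4) holds with $r=\inf\rho$. So whenever Chavent's level $\gamma=\inf(\rho-g)$, taken over all couples, is positive, it can be raised to $\inf\rho$.

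## 5. Is it enough to test the shortest paths between boundary points?

We place an obstacle in a flat disc and cut thin straight channels through it. There will be enough channels for every shortest path to be almost straight. They will cross at angles large enough to prevent a shortest path from changing channel. The little bending that remains will take place at flared mouths, where we control the curvature. Finally we raise the obstacle to a high plateau, on which $\phi$ can be altered freely.

### 5.1. How are the channels chosen?

Let $Q$ be a large integer, to be fixed in §5.2. Let $M$ be a multiple of $Q$ tending to infinity, and put

$$\delta=\pi/M,\qquad a_0=(Q\delta)^{2/3},\qquad\ell=\delta^{7/4},\qquad\tau=Q\delta/40 .$$

The symbols $O$ and $o$ refer to $\delta\to0$ with $Q$ fixed. Thus $\delta=o(a_0)$ and $\ell=o(a_0\delta)$. The symbol $\lesssim$ denotes an inequality up to an *absolute* constant, valid once $\delta$ is small enough in terms of $Q$.

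Let $C$ be the closed disc of radius $Q^2$ centred at the origin. The points $p_j=(\cos2j\delta,\sin2j\delta)$ are the *gates*, and $\Pi$ is their convex hull. The chord $[p_i,p_j]$ has normal angle $(i+j)\delta$ and half-angle $(j-i)\delta$. We call it a *channel* if

$$2i+j\equiv0\pmod Q,\qquad a_0\le(j-i)\delta\le\pi/2-Q\delta .$$

We need four facts.

**(a)** *For every direction and every $a\in[a_0,\pi/2]$, some channel has its normal within $\delta$ of that direction and its half-angle within $3Q\delta$ of $a$.* Indeed, for fixed $i+j$, the values of $j-i$ allowed by the congruence form a progression of step $2Q$.

**(b)** *Two distinct channels that meet, at a gate or elsewhere, make an angle of at least $Q\delta/2$.* If their normals are within $Q\delta/2$ of being opposite, they cut off disjoint arcs and do not meet. If their normals differ by less than $Q\delta/2$, choose the indices so that $|(i'-i)+(j'-j)|<Q/2$. For the chords to meet, neither arc can lie strictly inside the other, so $(i'-i)(j'-j)\ge0$. Then $2(i'-i)+(j'-j)$ is a multiple of $Q$ of modulus less than $Q$. It vanishes, and the channels coincide.

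**(c)** *A gate $p$ that is not an end of a channel $[A,B]$ of half-angle $a'$ is at distance at least $\sin\delta\sin a'$ from its line.* This distance is $|pA||pB|/2$. Both $|pA|$ and $|pB|$ are at least $2\sin\delta$, and one of them is at least $\sin a'$.

**(d)** *If two channels cross at an interior point $Y$, then $1-|Y|^2\ge\sin\delta\sin a_0$.* On each channel take the end nearest to $Y$. These two gates are distinct, so one is at distance at least $\sin\delta$ from $Y$. Now $1-|Y|^2$ is the product of the two lengths into which $Y$ divides that channel.

A *lane* is a channel or a side of $\Pi$. Along a lane, let $d$ be the distance to the nearer end and $n$ the transverse coordinate. Fix a smooth convex function $\zeta$ that vanishes exactly on $(-\infty,0]$ and has $\zeta'=1$ on $[\frac12,\infty)$. Thicken each lane to

$$|n|\le f(d):=\ell\tau\,\zeta(1-d/\ell). \tag{5.1}$$

The lane keeps zero width on its *straight part* $d\ge\ell$, and acquires a *horn* at each end.

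Let $U_0$ be the union of $C\setminus\operatorname{int}\Pi$, the thickened lanes, and the closed discs of radius $\ell/4$ about the gates. The obstacle $K_0$ is the closure of $C\setminus U_0$.

By (c), only the lanes ending at a gate $p$ come within $5\ell$ of $p$. Outside the disc of radius $\ell/4$, each horn lies within an angle $5\tau=Q\delta/8$ of its axis, as seen from $p$. The horns are disjoint there, by (b) and because a channel and a side make an angle of at least $a_0-\delta$. We write $D_p$ for the closed disc of radius $2\ell$ about $p$.

### 5.2. Where do the shortest paths of $U_0$ go?

Let $\Gamma$ be a Euclidean shortest curve in $U_0$ between $x,y\in\partial C$. If $[x,y]$ misses the open unit disc, then $\Gamma=[x,y]$ and it misses $K_0$. Otherwise, choose coordinates in which $[x,y]$ is horizontal, at height $\cos a_*$ with $0<a_*\le\pi/2$. Put $a=\max\{a_*,a_0\}$. Let $\alpha\in[0,\pi]$ be the angle between the tangent to $\Gamma$ and $y-x$.

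*Step 1: $\Gamma$ has small excess length.* By (a), some channel $[A,B]$ has inclination at most $\delta$, and ends whose heights differ from $\cos a_*$ by $\lesssim Qa\delta+a_0^2$. The segments $[x,A]$ and $[B,y]$ have slopes $o(a)$, so they miss the open unit disc. Comparing $\Gamma$ with the broken line $xABy$ gives

$$\Delta:=|\Gamma|-|xy|=\int_\Gamma(1-\cos\alpha)\lesssim a\delta^2+\frac{Q^2a^2\delta^2+a_0^4}{Q^2}\lesssim a\delta^2. \tag{5.2}$$

The height of $\Gamma$ therefore differs from $\cos a_*$ by $\lesssim Q\Delta^{1/2}\lesssim(aa_0^3)^{1/2}$. We deduce that

$$\text{if }\beta\ge a_0/10\text{ and }\Gamma\text{ has a point with }|\text{height}|\ge1-2\beta^2,\text{ then }a\lesssim\beta. \tag{5.3}$$

Indeed, the hypothesis gives $a^2\lesssim\beta^2+(a\beta^3)^{1/2}$.

Call a channel *flat* if its inclination is less than $\alpha_0=Q\delta/4$, and *steep* otherwise. Flat channels are pairwise disjoint by (b). By (5.3), a flat channel that meets $\Gamma$ has half-angle $a'\gtrsim a$.

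A *passage* is the closure of a component of $\Gamma\cap(\operatorname{int}\Pi\setminus\bigcup D_p)$. It is a polygonal line along channels, with its ends on circles $\partial D_p$.

*Step 2: a passage with an end on $\partial D_p$ meets only one channel issuing from $p$.* Suppose that this end lies on a channel $\Sigma$, and that the passage meets another channel $\Sigma'$ from $p$ at a point $X$. Let $\beta\ge Q\delta/2$ be the angle between them at $p$.

Use polar coordinates $(R,\vartheta)$ about $p$. Along the passage, $\vartheta$ varies only on channels that do not issue from $p$. By (c), their lines are at distance at least $d_0=\sin\delta\sin a_0$ from $p$. On such a line, arclength satisfies $ds-|dR|\ge\frac12d_0|d\vartheta|$.

Beyond the end of the passage, $\Gamma$ must follow the horn of $\Sigma$ to a point $W$ with $|pW|=\ell/4$. Its length between $W$ and $X$ is thus at least $|pX|-\ell/4+d_0\beta/2$. Crossing the small disc from $W$ to $\Sigma'$ and then following $\Sigma'$ costs at most $|pX|-\ell/4+\ell\beta$. This is shorter, since $\ell=o(d_0)$, which is a contradiction.

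*Step 3: every passage lies in one flat channel.* Otherwise it contains a maximal subarc $\Gamma'$ made of steep pieces. Let $V$ be the total variation of the height on $\Gamma'$. On steep pieces $1-\cos\alpha\ge\frac12\alpha_0\sin\alpha$, so $\Delta\ge Q\delta V/8$. We shall prove that

$$V\gtrsim a\delta, \tag{5.4}$$

which contradicts (5.2) when $Q$ is large.

Suppose first that, at one end of $\Gamma'$, the passage continues on a flat channel $\Sigma$ of half-angle $a'$. The other end of $\Gamma'$ is not on $\Sigma$, since $\Gamma$ is shortest. So it lies on a flat channel disjoint from $\Sigma$, or on some $\partial D_p$. In the latter case $p$ is not an end of $\Sigma$, by step 2. In both cases (c) shows that its distance from the line of $\Sigma$ is at least $\sin\delta\sin a'-2\ell\gtrsim a\delta$. The horizontal variation of $\Gamma'$ is at most $V/\alpha_0$, so this distance is at most $2V$. This gives (5.4).

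Suppose next that $\Gamma'$ is the whole passage, from $\partial D_p$ to $\partial D_{p'}$. By step 2, $p\ne p'$. Write $p=(\sin\beta,\cos\beta)$ and $p'=(\sin\beta',\cos\beta')$. Since the height of $\Gamma$ is at least $-o(1)$, we may take $m=\max\{|\beta|,|\beta'|\}\le2$. By (5.3), $a\lesssim\max\{m,a_0/10\}$. There are two cases.

- Let $m\ge a_0/10$. If $|\beta+\beta'|\ge m$, the heights of the gates differ by $|pp'|\,|\sin\frac{\beta+\beta'}2|\gtrsim m\delta$. Otherwise $|\beta-\beta'|\ge m$, and $V\ge|\Gamma'|\sin\alpha_0\gtrsim m\delta$. As $\ell=o(m\delta)$, both alternatives give (5.4).
- Let $m<a_0/10$. Then $[p,p']$ is not a channel. So $\Gamma'$ follows a channel from $p$, of half-angle $a''$ say, up to a crossing $Y$. By (d), $2|pY|\sin a''\ge\sin\delta\sin a_0$. This channel makes the angle $a''\ge a_0$ with the tangent at $p$, and that tangent is within $a_0/10$ of the horizontal. Hence $V\gtrsim(|pY|-2\ell)\sin a''\gtrsim a_0\delta\gtrsim a\delta$.

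*Step 4: the shape of $\Gamma$ when there is a passage.* The passage is straight and has length $\gtrsim a$, so $\alpha\lesssim\delta$ on it by (5.2). Let $X$ be its last point. Since $|Xy|\ge1$, (5.2) also shows that $y-X$ makes an angle $\lesssim\delta$ with $y-x$. We now fix $Q$ so large that step 3 applies and that $y-X$ is within $\tau/2$ of the direction of the channel, and likewise at the other end.

After $X$, the curve must stay in the thickened lane until $d=\ell/2$. The shortest curve to $y$ under this constraint is the taut string. It follows the axis, then one wall of the horn, and leaves along the tangent that passes through $y$. It leaves at some $d>\ell/2$, since the wall has slope $\tau$ at $d=\ell/2$.

By convexity, this tangent stays in the horn until it enters the disc of radius $\ell/4$. Within that small disc it leaves the unit disc for good, because $\delta=o(a_0)$. So the taut string lies in $U_0$, and it is the last part of $\Gamma$. The same argument determines the first part.

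*Step 5: the shape of $\Gamma$ when there is no passage.* At each gate, follow the inner walls of the horns of the two sides to the points where $|f'|=\tan\delta$. These points have $d>\ell/2$. Join them by their common tangent, which we call a *lid*. This cuts off the vertices of $\Pi$ and leaves a convex body $\Pi'$ with $C^1$ boundary, such that $C\setminus\operatorname{int}\Pi'\subset U_0$.

A curve in $U_0$ can enter $\operatorname{int}\Pi'$ only through a lid. Without a passage, such an excursion stays in one $D_p$ and returns to the same lid, so it can be shortened. Thus $\Gamma$ is a segment, or consists of two tangent segments and an arc of $\partial\Pi'$. By (5.2) it turns through $O(\delta)$. Since $\partial\Pi'$ turns through $2\delta$ at each gate, only $O(1)$ gates are involved.

Steps 4 and 5 give the following description.

**Proposition 4.** *For $Q$ fixed as above and $\delta$ small, every shortest curve $\Gamma$ in $U_0$ between points of $\partial C$ meets $K_0$ only in*

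- *$O(1)$ straight parts of lanes, each wholly contained in $\Gamma$, and*
- *$O(1)$ walls of horns, at points with $\ell/2\le d\le\ell$.*

### 5.3. How can the paths be kept away from the corners?

Fix $\delta$. Let $\chi$ be smooth and nondecreasing, with $\chi=1$ for $d\le2\ell$ and $\chi=3$ for $d\ge3\ell$. For small $\omega>0$, replace (5.1) by $|n|\le f(d)+\omega\chi(d)$. This defines closed sets $U_\omega$ that decrease to $U_0$, and obstacles $K_\omega\subset K_0$.

A *bank* is the part $\ell/3\le d\le4\ell$ of a wall at one end of a lane. For a side of $\Pi$, only the inner wall counts. When $\omega$ is small the banks are disjoint. Near each bank, $\partial K_\omega$ is a single smooth curve with curvature at most

$$\kappa_1=O(\delta/\ell).$$

We claim that, for small $\omega$, every shortest curve of $U_\omega$ between points of $\partial C$ meets $K_\omega$ only on $O(1)$ banks, at points with $0.4\ell\le d\le3\ell$.

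If not, take counterexamples $\Gamma_\omega$ with $\omega\to0$. Their lengths are at most the distances in $U_0$ between their ends. By Ascoli's theorem and lower semicontinuity of length, a subsequence converges uniformly to a shortest curve $\Gamma$ of $U_0$. The contact points accumulate on $\Gamma\cap K_0$, which proposition 4 describes.

Suppose that $\Gamma$ contains the straight part of a lane. Then $\Gamma_\omega$ crosses the two sections $d=3\ell/2$ at points with $|n|\le\omega$. For a side, read $n\ge-\omega$, with $n$ pointing outwards. The segment between these points lies in $U_\omega$, so it is part of $\Gamma_\omega$. It can touch $K_\omega$ only where $\chi=1$. All other contacts occur near the $O(1)$ ends of lanes concerned, with $\ell/2\le d\le3\ell/2$ in the limit. This proves the claim, and we fix such an $\omega$.

### 5.4. How is the obstacle turned into a smooth surface?

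Put $w(v)=0$ for $v\le0$ and $w(v)=e^{-1/v}/(1-v)$ for $0<v<1$. The graph of $w$ has bounded curvature. Let $Z=10Q^2$. For small $\sigma>0$, a partition of unity gives a smooth $h_\sigma:C\to[0,Z]$ with the following properties.

- It vanishes on $U_\omega$, and equals $Z$ at distance at least $2\sigma$ from $U_\omega$.
- In a neighbourhood of each bank, independent of $\sigma$, it is a nondecreasing function of the signed distance $\nu$ to the wall. This function is $\sigma w(\nu/\sigma)$ until it reaches $Z/2$.

Let $P$ be a curve of minimum length on the graph of $h_\sigma$ between two boundary points. The surface is flat near its convex boundary, so $P$ is a smooth geodesic. Its length is at most the distance between its ends in $U_\omega$, hence at most $\pi Q^2<Z/2$. So $P$ stays below height $Z/2$, and its projection stays within $2\sigma$ of $U_\omega$.

As $\sigma\to0$, every sequence of such projections has a subsequence converging to a shortest curve of $U_\omega$. The curves and their projections have the same limiting length, so the heights tend to zero. By §5.3, once $\sigma$ is small, every such $P$ leaves $U_\omega$ only near $O(1)$ banks, away from their ends. By minimality, it spends a length at most $5\ell$ near each of them. Over $U_\omega$ its curvature is zero, since all derivatives of $h_\sigma$ vanish there.

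We need a bound on its curvature near a bank that is independent of $\sigma$. Let $u$ be arclength on the bank and $\kappa_b(u)$ its signed curvature. Let $t$ be arclength on the profile $\nu\mapsto(\nu,\sigma w(\nu/\sigma))$, with $t=0$ at $\nu=0$. Then $\nu(t)$ is increasing and less than $\sigma$. The metric of the surface is

$$dt^2+\big(1+\kappa_b(u)\nu(t)\big)^2du^2 .$$

The coordinate lines are lines of curvature. The corresponding principal curvatures have modulus $\lesssim1/\sigma$ and at most $2\kappa_1$. With dots denoting derivatives along $P$, the geodesic equation gives

$$|\ddot t|=|\kappa_b|\,\nu'(t)\,(1+\kappa_b\nu)\,\dot u^2\le2\kappa_1\nu'(t).$$

An excursion of $P$ into $t>0$ begins and ends at $t=0$. Each of its points is therefore joined to a point with $\dot t=0$ by an interval on which $t$ is monotone. Multiplying by $|\dot t|$ and integrating over this interval, we get

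$$\dot t^2\le4\kappa_1\sigma .$$

Since $P$ is a geodesic, its curvature in $\mathbb R^3$ is the modulus of its normal curvature. Hence $\kappa\lesssim\dot t^2/\sigma+\kappa_1\lesssim\kappa_1$. Altogether,

$$\kappa=O(\delta^{-3/4}),\qquad\Theta=O(\kappa_1\ell)=O(\delta),\qquad g\le L\Theta/4=O(\delta). \tag{5.5}$$

It remains to destroy uniqueness. For small $\sigma$, $h_\sigma=Z$ on some disc. Outside this disc put $\phi(x)=(x,h_\sigma(x))$. Inside it, replace the flat top by a surface of revolution. Choose its meridian to be a smooth regular curve that agrees with the horizontal radius near both ends, meets the axis only at its initial point, stays at height at least $Z$, and passes $N$ times through one point.

The resulting $\phi$ is a smooth immersion. No curve of length less than $Z$ from the boundary reaches the altered part, so the minimum-length paths between boundary points are unchanged. This holds whether one minimises among images of curves in $C$ or among all curves in $\phi(C)$.

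Finally, multiply $\phi$ by $\delta^{-7/8}$. By (5.5), both $\kappa$ and $g$ become $O(\delta^{1/8})$, and $\Theta$ remains $O(\delta)$. This proves our main result.

**Proposition 5.** *For every $\varepsilon>0$ and every integer $N\ge2$, there are a closed disc $C\subset\mathbb R^2$ and a $C^\infty$ mapping $\phi:C\to\mathbb R^3$, with injective derivative everywhere, such that:*

*(i) every minimum-length path in $\phi(C)$ between two distinct points of $\phi(\partial C)$ is smooth and satisfies*

$$\rho\ge1/\varepsilon,\qquad g\le\varepsilon,\qquad\Theta\le\varepsilon;$$

*(ii) for some $z$, the equation $\phi(x)=z$ has at least $N$ solutions in the interior of $C$.*

Given any $\Phi$, choose $\varepsilon$ with $\varepsilon\Phi(\varepsilon)\le1$. All the paths in (i) then pass (1.3) with $r=1$, yet (1.1) fails for every $r>0$.

A proper subarc of a minimising geodesic is the only minimiser between its ends. So any selection of minimising geodesics of this immersed disc is stable under restriction. That stability alone therefore does not justify the reduction to $\partial C\times\partial C$.

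## 6. Numerical application

In example 1 we have $\rho=1$ and $\max g=X^2/8$. Condition (4.4) gives the level

$$r=\min\Big\{1,\ \frac{1-\lambda_*X^2/8}{1-\lambda_*\pi^2/8}\Big\}.$$

The exact level is $1$ for $X\le\pi$ and $\sin(X/2)$ for $\pi\le X<2\pi$.

| | $X=2.5$ | $X=3$ | $X=4$ | $X=5$ | Level vanishes at $X\approx$ |
|---|---|---|---|---|---|
| Chavent (1988) | 0.22 | none | none | none | 2.83 |
| Condition (4.4) | 1 | 1 | 0.76 | 0.40 | 5.91 |
| Exact | 1 | 1 | 0.91 | 0.60 | 6.28 |

**Example 2.** For $\lambda,\Omega>0$, take $C=[-\Omega,\Omega]$ and

$$\phi(x)=\int_0^xe^{it-\lambda t^2/2}\,dt\in\mathbb C .$$

Here $\rho=e^{-\lambda x^2/2}$ and $d^2\rho/d\theta^2=-\lambda/\rho$. So $\rho=r+\lambda g$ on the whole curve, with $r=e^{-\lambda\Omega^2/2}$, and $\rho\ge r+\lambda g$ on its subarcs.

For $\lambda=\lambda_*$, proposition 3 applies for every $\Omega$, although the deflection $2\Omega$ is unbounded. The criterion (1.4) also fails for large $\Omega$. Indeed, the length $L$ stays bounded and $\kappa g$ increases to $1/\lambda_*$, so

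$$\frac1L\int\Big(g'^2-\frac14\kappa^2g^2\Big)d\theta=\frac1L\int\Big(\kappa g-\frac14\kappa^2g^2\Big)d\theta\longrightarrow\frac1{\lambda_*}-\frac1{4\lambda_*^2}<0 .$$

This forces a nontrivial solution of (1.4) with two zeros.

Now let $\lambda$ be arbitrary and take the exact datum $z=\phi(0)=0$. As $x\to\infty$, $\phi(x)$ tends to a limit whose real part is $(\pi/2\lambda)^{1/2}e^{-1/(2\lambda)}>0$. Hence $(J^2)'(x)=2\rho\,\langle\phi(x),e^{ix}\rangle$ changes sign infinitely often. The number of local minima on $C$ thus tends to infinity with $\Omega$. So no weight $\lambda$ in the test $\rho\ge r+\lambda g$ yields uniqueness of all local minima.

## 7. Conclusion

For paths parametrised by arclength and joining all couples of parameters, the tests (1.3) that guarantee uniqueness below the level $r$ are exactly those satisfying (3.1). Within the family $\rho\ge r+\lambda(g-br)_+$, the best test is (4.4).

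If only the minimum-length paths between boundary points are examined, no test (1.3), even combined with a positive bound on the deflection, guarantees identifiability. A reduction to the boundary needs a further hypothesis, such as the extension of every selected path to a tested one.

## References

Braides A, Buttazzo G and Fragalà I 2002 Riemannian approximation of Finsler metrics *Asymptot. Anal.* **31** 177–87

Chavent G 1988 On the uniqueness of local minima for general abstract nonlinear least-squares problems *Inverse Problems* **4** 417–33

Chavent G 1991a Quasiconvex sets and size × curvature condition, application to nonlinear inversion *Appl. Math. Optim.* **24** 129–69

Chavent G 1991b New size × curvature conditions for strict quasiconvexity of sets *SIAM J. Control Optim.* **29** 1348–72

Chavent G 2009 *Nonlinear Least Squares for Inverse Problems* (Dordrecht: Springer)

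Chuaqui M and Gevirtz J 2004 Simple curves in $\mathbb R^n$ and Ahlfors' Schwarzian derivative *Proc. Amer. Math. Soc.* **132** 223–30

Croke C B 1991 Rigidity and the distance between boundary points *J. Differential Geom.* **33** 445–64

Sullivan J M 2008 Curves of finite total curvature *Discrete Differential Geometry* (Oberwolfach Seminars 38) (Basel: Birkhäuser) pp 137–61
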